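# The Underestimation Bias of k-Wise Independent Critics: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum of $M$ unbiased critics underestimates the true action-value. Wu, Dong, Shen and Hoi showed that the bias is $-\frac{M-1}{M+1}\varepsilon$ when the errors are mutually independent and uniform on $[-\varepsilon,\varepsilon]$. We assume only that every $k$ of the errors are independent. For all $4\le k<M$, we determine the largest deviation from their formula, in both directions, up to absolute constants. When $M\ge k^2$, it has order $\varepsilon\sqrt{k}\,\varphi^{-k}/M$, where $\varphi$ is the golden ratio. We also find the exact order for bounded errors with arbitrary and unequal distributions. The lower bound superposes many perturbations of the independent law whose supports are nearly disjoint.**

***Index Terms*—Estimation bias, critic ensembles, limited independence, order statistics.**

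## I. Introduction

Value-based reinforcement learning builds its targets from noisy estimates, and extremes of noisy estimates are biased. Thrun and Schwartz [17] quantified the overestimation caused by maximizing over actions. TD3 [7] counters it with a minimum over critics, which introduces the opposite bias. Wu *et al.* [18, Theorem 1] proved that independent errors $Y^1,\dots,Y^M$, uniform on $[-\varepsilon,\varepsilon]$, satisfy

$$\mathbb E\big[\min_i Y^i\big]=-\frac{M-1}{M+1}\,\varepsilon. \tag{1}$$

This formula underlies the weighting in their triplet-average target. Lan *et al.* [11] obtained its counterpart for a maximum over actions of minima over critics, also under mutual independence.

Mutual independence is a strong requirement for an ensemble. Even complete knowledge of every group of $k$ critics certifies only $k$-wise independence. How much of (1) follows from that?

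Order statistics under limited independence were studied by Mallows [12] and Kemperman [10]. Even *et al.* [6] showed that $k$-wise independence determines the probability of a product event to within $2^{-\Omega(k)}$. For the probability that a given variable is the smallest, Indyk [8] and Pătraşcu and Thorup [13] found the required independence up to a constant factor, and Chen *et al.* [5] treated several smallest values. Benjamini *et al.* [1] bounded the probability that none of $M$ equally likely events occurs. Peled *et al.* [14] nearly matched that bound when $k$ is small compared with the variance of the count, and Berend *et al.* [2] gave exact values for event probabilities near 0 and 1. These results do not determine the order of the error in (1). Sharp bounds at each threshold would not suffice either, because a single joint law has to attain them at many thresholds at once.

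We answer the question for all ensemble sizes. Let $\varphi=(1+\sqrt5)/2$ and

$$R(M,k)=\min_{1/3\le t\le1/\varphi}\ \frac{t^k}{\big[(1-t)\big(t+\sqrt{t+t^2}\big)^2\big]^M}. \tag{2}$$

We will see that $R(M,k)\le\varphi^{-k}$. It has order $\varphi^{-k}$ when $M\ge k^2$, and order $2^{-M}$ when $M-k$ is bounded. Our contributions are the following.

- For $k$-wise independent uniform errors and all $4\le k<M$, we prove
$$\sup\left|\mathbb E\big[\min_iY^i\big]+\frac{M-1}{M+1}\varepsilon\right|=\Theta\!\left(\frac{\varepsilon}{M}\sqrt{\frac{k(M-k)}{M}}\;R(M,k)\right)$$
with absolute constants. Deviations of this size occur with either sign.
- For arbitrary marginals on $[-\varepsilon,\varepsilon]$, the expected minimum is within $12\varepsilon R(M,k)$ of its independent value. This is optimal up to the constant.
- We derive the consequences for the triplet target of [18] and the Maxmin target of [11].

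## II. Preliminaries

Throughout, $1\le k<M$, and

$$d=M-k,\qquad n=kd/M,\qquad R=R(M,k).$$

The letters $c,C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. To a probability $p$ we always associate $q=1-p$ and $\lambda=p/q$.

### A. Error Model

Random variables are *$k$-wise independent* if every $k$ of them are independent. For uniform errors, write $Y^i=\varepsilon(2U_i-1)$ and $N(p)=\#\{i:U_i\le p\}$. The deviation from (1) is

$$\Delta:=\mathbb E\big[\min_iY^i\big]+\frac{M-1}{M+1}\varepsilon=2\varepsilon\int_0^1\big[\Pr(N(p)=0)-q^M\big]\,dp. \tag{3}$$

### B. Known Results

We use two published facts. First, if $M$ events of probability $p<1$ are $2\ell$-wise independent, then by [1] (see also [14, (1.2)–(1.3)])

$$\Pr(\text{none occurs})\le\frac{q^M}{\Pr(\mathrm{Bin}(M,p)\le\ell)}=\Big[\sum_{j\le\ell}\binom Mj\lambda^j\Big]^{-1}. \tag{4}$$

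Second, if the mean of a binomial variable is an integer, it is also a median [9].

### C. The Rate Function

For $0<t\le1$ and $0\le\lambda\le1$, define

$$A(t,\lambda)=\frac{t+\lambda}{t(1+\lambda)(1+\lambda t)},\qquad K(t,\lambda)=\frac{\lambda}{t+\lambda}+\frac{\lambda t}{1+\lambda t}.$$

Direct calculation gives

$$\frac{\partial\log A}{\partial\log t}=-K,\qquad 1-K=\frac{1-\lambda^2}{1+\lambda^2+\lambda(t+1/t)}. \tag{5}$$

In particular, $K$ is nonincreasing in $t$. For $t\ge1/3$ we have $\partial K/\partial\lambda\asymp1$ and $1-K\asymp1-\lambda$.

*Lemma 1:* There are $t_*\in(1/3,1/\varphi)$ and $\lambda_*\in(0,1)$ such that:

1) $K(t_*,\lambda_*)=k/M$, the point $\lambda_*$ maximizes $A(t_*,\cdot)$, and $R=t_*^kA(t_*,\lambda_*)^M$.
2) $k/(4M)\le\lambda_*\le2k/M$ and $1-\lambda_*\asymp d/M$.
3) $\max\{2^{-M},\,3^{-k},\,\varphi^{-k}e^{-6k^2/M}\}\le R\le\min\{\varphi^{-k},\,3^d2^{-M}\}$.
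4) $(1-\ell/M)^M\le3R$ for $\ell=\lfloor k/2\rfloor$.

*Proof:* The derivative $\partial A/\partial\lambda$ has the sign of $(1-t)^2(1+t)-t(t+\lambda)^2$. For $t\in[1/3,1/\varphi]$, the maximizer of $A(t,\cdot)$ is therefore

$$\lambda(t)=(1-t)\sqrt{1+1/t}-t.$$

This function decreases from 1 to 0 with slope at most $-1$. Substitution shows that the expression minimized in (2) is $t^kA(t,\lambda(t))^M$.

Since $K(t,1)=1$ and $K(t,0)=0$, some $t_*$ satisfies $K(t_*,\lambda_*)=k/M$ with $\lambda_*=\lambda(t_*)$. By (5), $t_*$ minimizes $t^kA(t,\lambda_*)^M$. Hence

$$t^kA(t,\lambda(t))^M\ge t^kA(t,\lambda_*)^M\ge t_*^kA(t_*,\lambda_*)^M,$$

which proves 1). Part 2) follows from $\lambda/2\le K\le4\lambda$ and $1-K\asymp1-\lambda$.

The upper bounds in 3) are the endpoint values in (2). For the lower bounds, use $R\ge t_*^kA(t_*,\lambda)^M$. Taking $\lambda=1$ gives $R\ge2^{-M}$. Taking $\lambda=0$ gives $R\ge t_*^k$, where $t_*\ge1/3$ and $1/\varphi-t_*\le\lambda_*\le2k/M$.

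Finally, let $p=\ell/M$. Then $K(t,\lambda)\ge K(1,\lambda)=2\ell/M$, so $t^{2\ell}A(t,\lambda)^M$ is nonincreasing in $t$. It is thus at least $A(1,\lambda)^M=q^M$. Since $t_*^k\ge t_*^{2\ell}/3$, part 4) follows. ■

We write $p_*=\lambda_*/(1+\lambda_*)$, so that $p_*<1/2$.

## III. Underestimation Under Limited Independence

This section proves the upper bounds. When two counts have the same low moments, the difference of their generating functions has a multiple zero at 1. We first bound such functions. Complex analysis has long been used for polynomials with a multiple zero at 1, for example in [4]; the contour below is fitted to binomial weights.

*Lemma 2:* Let $0<p<1/2$ and $0<t<1$, and put $v=(t+\lambda)/(1+\lambda t)$ and $\alpha=vt$. Suppose a polynomial $f$ vanishes to order at least $k$ at 1 and satisfies $|f(z)|\le\Lambda(q+p|z|)^M$ on $\mathbb C$. Whenever $t|\omega|\le|1-\alpha+\alpha\omega|$,

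$$\big|f\big((1-\alpha)\omega+\alpha\omega^2\big)\big|\le\Lambda\,t^kA(t,\lambda)^M\,|1-\omega|^k\,|1+\lambda t\omega|^{2M-k}. \tag{6}$$

In particular, $|f(0)|\le\Lambda t^kA(t,\lambda)^M$.

*Proof:* We have $v<1$, $\lambda(1-\alpha)=v-t$ and $A=qv/t$. The admissible points are $\omega=(1-\alpha)\zeta/[t(1-v\zeta)]$ with $|\zeta|\le1$. Writing $z=(1-\alpha)\omega+\alpha\omega^2$, we get

$$z=\frac{(1-\alpha)^2\zeta}{t(1-v\zeta)^2},\qquad 1-\omega=\frac{t-\zeta}{t(1-v\zeta)},\qquad 1+\lambda t\omega=\frac{1-t\zeta}{1-v\zeta}.$$

On $|\zeta|=1$, expanding the squares gives

$$q|1-v\zeta|^2+\frac{p(1-\alpha)^2}{t}=\frac{qv}{t}\,|1-t\zeta|^2.$$

On this circle, therefore, $q+p|z|=A|1+\lambda t\omega|^2$ and $t|1-\omega|=|1+\lambda t\omega|$, so (6) is exactly the hypothesis. The quotient $f(z)/[(1-\omega)^k(1+\lambda t\omega)^{2M-k}]$ is analytic for $|\zeta|\le1$. The maximum principle completes the proof. ■

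A $k$-wise independent count need not satisfy the growth condition of Lemma 2. We compare it with extremal laws that do. The linear programming description of these laws is due to Prékopa [15].

*Lemma 3:* Let $N$ count the occurrences among $M$ events that are $k$-wise independent. Let their probabilities be $p_1,\dots,p_M$, with average $p$, and put $E=|\Pr(N=0)-\prod_i(1-p_i)|$. Then $E\le6R$. If $q^M\ge2R$, then also

$$E\le4\,t^kA(t,\lambda)^M\qquad\text{for all }t\in(0,1). \tag{7}$$

*Proof:* Let $b$ be the law of the count under mutual independence. Its moments through order $k$ equal those of $N$. By the AM–GM inequality, $\sum_xb(x)r^x\le(q+pr)^M$ for $r\ge0$.

Fix $m\in\{k,k+1\}$. Call a law on $\{0,\dots,M\}$ *feasible* if its moments of orders below $m$ equal those of $b$. Minimize the $m$th moment over feasible laws. An optimal basis of this linear program consists of distinct nodes $x_1,\dots,x_m$ that support a feasible law $\nu$. Its reduced costs

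$$\Pi(x)=\prod_{j=1}^m(x-x_j)$$

are nonnegative on $\{0,\dots,M\}$.

A function $h$ differs from its interpolating polynomial at these nodes by $h[x_1,\dots,x_m,x]\,\Pi(x)$, where the brackets denote a divided difference. If these divided differences are nonnegative at all non-nodes $x$, then $\nu$ minimizes the mean of $h$ over feasible laws. We apply this as follows, for any $r>0$.

- If $m$ is even, take $h(x)=r^x$, whose $m$th derivative is nonnegative. Letting $r\to0$ shows that $\nu(0)\le\Pr(N=0)$.
- If $m$ is odd, then $\Pi(0)\ge0$ forces a node, say $x_1$, to be 0. Take $h(x)=r^x\mathbf 1_{\{x\ge1\}}$. Then $h[0,x_2,\dots,x_m,x]=g[x_2,\dots,x_m,x]$ with $g(x)=r^x/x=\int_0^rs^{x-1}ds$. All even derivatives of $g$ are nonnegative, so the comparison applies. The choice $r=1$ shows that $\nu(0)\ge\Pr(N=0)$.

It therefore suffices to bound $e=|\nu(0)-b(0)|$ for both values of $m$. The polynomial $f(z)=\sum_x(\nu(x)-b(x))z^x$ vanishes to order at least $k$ at 1. Comparing $\nu$ with $b$ as above gives, in both cases,

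$$|f(z)|\le e+2(q+p|z|)^M\le(2+eq^{-M})(q+p|z|)^M.$$

Suppose $q^M\ge2R$. Then $p<1/2$ because $R\ge2^{-M}$, and we may assume $p>0$. Lemma 2 yields

$$e\le(2+eq^{-M})\,t^kA(t,\lambda)^M.$$

At $t=t_*$ this implies $e\le2R+e/2$, so $e\le4R\le2q^M$. Substituting back proves (7), and $E\le4R$.

Suppose instead that $q^M<2R$. We may assume $2R<1$. Intersect each event with an independent coin toss, choosing the common success probability so that the new average $p'$ satisfies $(1-p')^M=2R$. The new events are $k$-wise independent, and their count $N'$ is at most $N$. The previous case gives $\Pr(N=0)\le\Pr(N'=0)\le6R$. Since also $b(0)\le2R$, we obtain $E\le6R$. ■

*Theorem 1:* Let $Y^1,\dots,Y^M$ be $k$-wise independent with values in $[-\varepsilon,\varepsilon]$.

1) If $\tilde Y^1,\dots,\tilde Y^M$ are mutually independent with the same marginals, then $|\mathbb E\min_iY^i-\mathbb E\min_i\tilde Y^i|\le12\varepsilon R$.
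2) If the marginals are uniform and $k\ge4$, then $|\Delta|\le C\varepsilon\sqrt n\,R/M$.

*Proof:* For 1), apply Lemma 3 to the events $\{Y^i\le y\}$ and integrate over $y\in[-\varepsilon,\varepsilon]$.

For 2), let $E(p)$ be the absolute value of the integrand in (3). Put $\ell=\lfloor k/2\rfloor\ge2$ and $p_0=\ell/M$. We cover $[0,1]$ by three ranges.

*Range $q^M\ge2R$.* Let $x=M|\lambda-\lambda_*|$. Then $|k-MK(t_*,\lambda)|\ge cx$. For $t\in[1/4,3/4]$, equation (5) and Lemma 1 give

$$M\left|\frac{\partial K}{\partial\log t}\right|\le CM\lambda(1-\lambda)\le C(n+x).$$

Take $t=t_*e^s$, where $s$ has the sign opposite to $k-MK(t_*,\lambda)$. Taylor's formula gives

$$\log\big[t^kA(t,\lambda)^M\big]\le\log R-c|s|x+Cs^2(n+x).$$

Choose $|s|$ to be a small constant times $n^{-1/2}$, noting that $n\ge1/2$. Then (7) gives $E(p)\le CRe^{-cx/\sqrt n}$. As $x\ge M|p-p_*|$, the integral over this range is at most $C\sqrt n\,R/M$.

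*Range $q^M<2R$ and $p\le p_0$.* By (4) and the median property, $E(p)\le2q^M$. The integral is at most $4R/M$.

*Range $p>p_0$.* Let $X\sim\mathrm{Bin}(M,p_0)$ and $j_0=\max\{2,\lceil\ell/2\rceil\}$. Stirling's formula, the median property and Chebyshev's inequality give

$$\Pr(j_0\le X\le\ell)\ge\max\{c/\sqrt\ell,\ 1/2-4/\ell\}\ge c.$$

The right side of (4) is at least $q^M$, so it bounds $E(p)$. Keeping only the terms $j_0\le j\le\ell$ in its sum, and using Lemma 1, we get

$$E(p)\le C(1-p_0)^M(p_0/p)^{j_0}\le CR\,(p_0/p)^{j_0}.$$

The integral is at most $CRp_0/(j_0-1)\le CR/M$. Adding the three contributions proves 2). ■

## IV. Worst-Case Critics

The main contribution to Theorem 1 comes from about $\sqrt n$ thresholds near $p_*$, spaced $1/M$ apart. For each of them we construct a bounded perturbation of the independent density that shifts $\mathbb E\min_iU_i$ by at least $cR/M$. We then localize the perturbations so that their sum is still bounded.

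### A. An Oscillating Sequence

For $0<\lambda<1$ and $d\ge16$, put $L=\lambda/(1-\lambda)^2$ and

$$B(s)=\frac{s-\lambda}{1-\lambda s},\qquad P(s)=\frac{sB'(s)}{B(s)}=1+\frac{\lambda}{s-\lambda}+\frac{\lambda s}{1-\lambda s},$$

$$W(s)=sP'(s)=\frac{\lambda(1-\lambda^2)\,s(s^2-1)}{(s-\lambda)^2(1-\lambda s)^2}.$$

Define real numbers $a_j$ by

$$G(s)=B(s)^{d-8}\,W(s)=\sum_{j\ge0}a_js^j.$$

Coefficients of powers of the Blaschke factor $B$ were analyzed for fixed $\lambda$ in [16], [3], using oscillatory integrals and saddle points. We use the same methods. The extra factor $W$ damps the degenerate stationary points and allows estimates that are uniform in $\lambda$.

*Lemma 4:*

1) For $j\ge0$, the number $\lambda^{-j}a_j$ is a polynomial in $j$ of degree at most $d-7$.
2) $|a_j|\le C\sqrt{L/d}$ for all $j$.
3) For every $y_0>0$ there are $n_0,c_0>0$ with the following property. Let $t\in[1/3,1/\varphi]$ and $\sigma=(1+\lambda t)/(t+\lambda)$. If $d\lambda\ge n_0$ and
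$$\left|j-\frac{d}{1-K(t,\lambda)}\right|\le y_0\sqrt{dL},$$
then $a_j\ge c_0\sqrt{L/d}\;t^{-d}\sigma^{-j}$.

*Proof:* The function $G$ is a polynomial of degree $d-7$ divided by $(1-\lambda s)^{d-6}$. Partial fractions give 1).

For 2), write $B(e^{i\theta})=e^{i\psi(\theta)}$. Then $\psi'=(1-\lambda^2)/|1-\lambda e^{i\theta}|^2$ is monotone on $[-\pi,0]$ and on $[0,\pi]$, and $\psi''=iW(e^{i\theta})$. Since $|1-\lambda e^{i\theta}|\ge\max\{1-\lambda,|\sin\theta|\}$, we have $|\psi''|\le4L$. With $\Phi=(d-8)\psi-j\theta$,

$$2\pi|a_j|=\Big|\int_{-\pi}^{\pi}\psi''e^{i\Phi}\,d\theta\Big|.$$

By monotonicity, the set $\{|\Phi'|\le\delta\}$ contributes at most $4\delta/(d-8)$. Its complement consists of at most four intervals. On these, $|\psi''/\Phi'|\le4L/\delta$. This quotient is a rational function of $e^{i\theta}$ of bounded degree, so it has a bounded number of monotone pieces. Integration by parts therefore bounds the remaining contribution by $CL/\delta$. Taking $\delta=\sqrt{dL}$ proves 2).

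For 3), observe that

$$\sigma-1=\frac{(1-t)(1-\lambda)}{t+\lambda},\qquad \sigma-\lambda=\frac{1-\lambda^2}{t+\lambda},\qquad 1-\lambda\sigma=\frac{t(1-\lambda^2)}{t+\lambda}$$

are all of order $1-\lambda$. It follows that $B(\sigma)=1/t$, $P(\sigma)=1/(1-K)$ and $V:=W(\sigma)\asymp L$. Apply Cauchy's formula on the circle $s=\sigma e^{i\theta}$ and substitute $\theta=u/\sqrt{dV}$. This gives

$$a_j=\frac{t^{8-d}\sigma^{-j}}{2\pi}\sqrt{\frac Vd}\int_{|u|\le\pi\sqrt{dV}}\frac{G(s)}{G(\sigma)}\,e^{-ij\theta}\,du. \tag{8}$$

The quantity $(j-dP(\sigma))/\sqrt{dV}$ is at most $Cy_0$ in absolute value. By passing to subsequences, it suffices to prove the following: if $d\lambda\to\infty$ and this quantity tends to $y$, then the integral in (8) tends to $\sqrt{2\pi}\,e^{-y^2/2}$.

On the circle we have $|P|\le C/(1-\lambda)$ and $|sW'|\le C\lambda/(1-\lambda)^3$. Also $|\theta|\asymp(1-\lambda)|u|/\sqrt{d\lambda}$. For fixed $u$, therefore, $B(s)/B(\sigma)\to1$, $W(s)/V\to1$, and

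$$d\log\frac{B(s)}{B(\sigma)}=i\,dP(\sigma)\,\theta-\frac{u^2}{2}+O\!\left(\frac{|u|^3}{\sqrt{d\lambda}}\right).$$

So the integrand tends to $e^{-iyu-u^2/2}$.

To dominate it, put $X=2\lambda\sigma(1-\cos\theta)/(1-\lambda\sigma)^2$, so that $X\asymp u^2/d$. Then

$$\left|\frac{G(s)}{G(\sigma)}\right|=\frac{|s^2-1|}{\sigma^2-1}\left(\frac{1+t^2X}{1+X}\right)^{(d-10)/2}(1+X)^{-2}.$$

The first factor is at most $1+C|u|$. The product of the other two is at most $e^{-cu^2}$ if $X\le1$, and at most $Ce^{-cd}d^2u^{-4}$ if $X>1$. The integrand is thus bounded by $C(1+|u|)/(1+u^4)$, and dominated convergence applies. ■

### B. Perturbation at One Threshold

In this subsection and in Lemma 6, assume $\min\{k,d\}\ge k_0$, where $k_0$ is a large absolute constant. Let

$$\mathcal P=\{p_*-i/M:\ i=0,1,\dots,\lfloor\sqrt n\rfloor\}.$$

By Lemma 1, every $p\in\mathcal P$ satisfies

$$k/16\le Mp\le M\lambda\le2k,\qquad 0\le\lambda_*-\lambda\le4\sqrt n/M,\qquad d\lambda\asymp n. \tag{9}$$

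Using the coefficients $a_j$ for this $\lambda$, define

$$h_p(j)=(-1)^j\Big(1-\frac{j}{Mp}\Big)^6\sqrt{\frac dL}\;a_{M-j},\qquad -1\le j\le M.$$

By Lemma 4, $h_p(j)=(-1)^j\lambda^{-j}\chi(j)$ for a polynomial $\chi$ of degree less than $d$.

Call a bounded measurable function $g:[0,1]\to\mathbb C$ *balanced at $p$* if it has mean 1 on each of $[0,p]$ and $(p,1]$. For $u\in[0,1]^M$, let $N(p)$ count the coordinates in $[0,p]$, and put

$$F_{p,g}(u)=h_p(N(p))\prod_{i=1}^Mg(u_i).$$

*Lemma 5:* Let $p\in\mathcal P$ and let $g$ be balanced at $p$.

1) For $0\le j\le M$, we have $|h_p(j)|\,e^{j/k}\le C\min\{1,|1-j/(Mp)|\}^6$.
2) Integrating $F_{p,g}$ over any $d$ coordinates gives zero.
3) $q^Mh_p(0)\ge cR$ and $h_p(-1)<0$.
4) There is an absolute constant $\eta_0>0$ such that $\|g-1\|_\infty\le\eta_0$ implies
$$\operatorname{Re}\int(\min_iu_i)\,F_{p,g}(u)\,du\ge cR/M.$$

*Proof:* 1) For $j\le40k$, use part 2) of Lemma 4 and (9). If $40k<j\le M$, then $\lambda\le1/20$. On $|s|=1/2$ we then have $|B|\le e^{3\lambda}/2$ and $|W|\le C\lambda$. Cauchy's estimate gives

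$$\sqrt{d/L}\;|a_{M-j}|\le C\sqrt k\;2^{k-j}e^{6k}\le Ce^{-j/2}.$$

This absorbs both $e^{j/k}$ and the growth of the sixth power.

2) Suppose $j_1$ of the $k$ fixed coordinates lie in $[0,p]$. Because $g$ is balanced, the integral is a multiple of

$$\sum_{j=0}^d\binom djp^jq^{d-j}h_p(j_1+j)=q^d(-\lambda)^{-j_1}\sum_{j=0}^d(-1)^j\binom dj\chi(j_1+j).$$

The last sum vanishes since $\deg\chi<d$.

3) Take $t=t_*$. By (9),

$$\left|M-\frac d{1-K}\right|=\frac{|MK-k|}{1-K}\le\frac{C\sqrt n}{1-\lambda}\le C\sqrt{dL}.$$

Hence part 3) of Lemma 4 applies to $j=M$ and $j=M+1$. The second choice gives $h_p(-1)<0$. Since $q/(t\sigma)=A(t,\lambda)$, the first gives

$$q^Mh_p(0)\ge c\,t_*^kA(t_*,\lambda)^M\ge cR\,e^{-CM(\lambda-\lambda_*)^2}\ge cR.$$

Here we used that $\log A(t_*,\cdot)$ is stationary at $\lambda_*$ and has bounded second derivative.

4) Denote the integral by $\Theta(g)$. For independent uniform coordinates, the conditional mean of the minimum given $N(p)=j$ is

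$$\frac{p}{j+1}+\frac{q}{M+1}\,\mathbf 1_{\{j=0\}}.$$

The $(M+1)$th difference of $\chi$ vanishes, which gives

$$\sum_{j=0}^M(-1)^j\binom Mj\frac{\chi(j)}{j+1}=\frac{\chi(-1)}{M+1}.$$

Together with 3), these identities yield

$$\Theta(1)=\frac{q^{M+1}}{M+1}\big[h_p(0)-h_p(-1)\big]\ge\frac{cR}{M}. \tag{10}$$

We next show that $|\Theta(g)|\le CR/M$ for every balanced $g$ with $\|g-1\|_\infty\le\eta_1$, where $\eta_1$ is a small absolute constant. Let

$$f(z)=\sum_{j=0}^M\binom Mj(pz)^jq^{M-j}h_p(j).$$

By 1), $|f(z)|\le C(q+p|z|)^M$. By 2) with $g=1$, the polynomial $f$ vanishes to order at least $k$ at 1. Writing the minimum as $\int_0^1\prod_i\mathbf 1_{\{u_i>y\}}\,dy$ gives

$$\Theta(g)=\int_0^pf\Big(\frac1p\int_y^pg\Big)dy+f(0)\int_p^1\Big(1-\frac1q\int_p^yg\Big)^Mdy. \tag{11}$$

Lemma 2 gives $|f(0)|\le CR$. The base of the $M$th power has modulus at most $1-(1-\eta_1)(y-p)/q$. So the second term of (11) is at most $CR/M$ in modulus.

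In the first term, the argument $z$ of $f$ satisfies $|z-s|\le\eta_1s$, where $s=1-y/p$. Use Lemma 2 with $t=t_*$, and let $r\in[s,1]$ solve $(1-\alpha)r+\alpha r^2=s$. This quadratic has derivative at least $1-\alpha>1/3$ on $[0,1]$. For small $\eta_1$, we can therefore write $z=(1-\alpha)\omega+\alpha\omega^2$ with $|\omega-r|\le C\eta_1r$. The point $\omega$ is admissible in Lemma 2, because $1-\alpha+\alpha r-tr\ge(1-t)(1-\alpha)$. Thus (6) and (9) give

$$|f(z)|\le CR\exp\big(-r\,[\,k-(2M-k)\lambda t_*-C\eta_1k\,]\big).$$

Since $\lambda\le\lambda_*$ and $K(t_*,\lambda_*)=k/M$,

$$k-(2M-k)\lambda t_*\ge\frac{M\lambda_*(1-t_*^2)}{t_*+\lambda_*}\ge ck.$$

For small $\eta_1$ we obtain $|f(z)|\le CRe^{-cks}$. The first term of (11) is then at most $CRp/k\le CR/M$ in modulus.

Finally, for $g\ne1$ the polynomial $w\mapsto\Theta(1+w(g-1))$ is bounded by $CR/M$ on the disc $|w|\le\eta_1/\|g-1\|_\infty$. Schwarz's lemma gives

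$$|\Theta(g)-\Theta(1)|\le C\,\|g-1\|_\infty\,R/M.$$

Combining this with (10) proves 4). ■

### C. Superposition of Thresholds

We use the freedom in $g$ to make the perturbations nearly disjoint. The perturbation at $p$ will be large only when the points $u_i$ have one density just left of $p$ and a different density just right of $p$. Two distant thresholds then place conflicting demands on the interval between them.

*Lemma 6:* There are real symmetric functions $D_p$ on $[0,1]^M$, for $p\in\mathcal P$, such that:

1) Each $D_p$ is an average of functions $F_{p,g}$ with $g$ balanced at $p$ and $\|g-1\|_\infty\le\eta_0$.
2) $\sum_{p\in\mathcal P}|D_p(u)|\le C$ for every $u$.

*Proof:* *Construction.* Number the points of $\mathcal P$ from the left, starting at 0. Call an interval $I$, open on the left and closed on the right, *dyadic* if its endpoints have numbers $b2^a$ and $(b+1)2^a$ for integers $a,b\ge0$. Write $\ell_I=M|I|=2^a$. Let $\mathcal I_p$ consist of the dyadic intervals $I$ contained in $[p-4|I|,p]$ or in $[p,p+4|I|]$. It has at most eight members of each length.

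Let $\xi_I$, for $I\in\mathcal I_p$, be independent with a fixed smooth even density supported on $[-1,1]$. For a small absolute constant $\eta$, put

$$\tau=\eta\sum_{I\in\mathcal I_p}\xi_I\,\ell_I^{-2/3}\,\mathbf 1_I.$$

On each side of $p$, subtract the mean of $\tau$ over that side, and call the result $\tau^\circ$. Let $m_-$ and $m_+$ be the means of $e^{i\tau^\circ}$ over the left and right sides, and set $g=e^{i\tau^\circ}/m_\pm$ on the respective sides.

Summing geometric series gives

$$\|\tau^\circ\|_\infty\le C\eta,\qquad \|\tau^\circ\|_{L^2}\le C\eta M^{-1/2}\sum_{a\ge0}2^{-a/6}\le C\eta M^{-1/2}.$$

As $\tau^\circ$ has mean zero on each side, (9) implies

$$|m_--1|\le C\eta^2/k,\qquad |m_+-1|\le C\eta^2/M. \tag{12}$$

These estimates also hold for complex $\xi_I$ with $|\xi_I|\le2$.

The function $g$ is balanced, and $\|g-1\|_\infty\le\eta_0$ for small $\eta$. Define $D_p=\mathbb E_\xi F_{p,g}$. It is symmetric in the coordinates. It is real because replacing $\xi$ by $-\xi$ conjugates $g$. This proves 1).

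*Localization.* Fix $u$, and define the left and right densities

$$\rho_p^-=\frac{N(p)}{Mp},\qquad \rho_p^+=\frac{M-N(p)}{Mq}.$$

Then $0\le\rho_p^+\le2$ and $\rho_p^--1=q(\rho_p^--\rho_p^+)$. For $I\in\mathcal I_p$, let

$$Z_{p,I}=\#\{i:u_i\in I\}-\ell_I\rho_p^\pm,$$

where the sign is that of the side containing $I$. We have

$$\prod_{j=1}^Mg(u_j)=\exp\Big(i\eta\sum_I\xi_I\ell_I^{-2/3}Z_{p,I}\Big)\,\Psi(\xi),\qquad \Psi=m_-^{-N(p)}\,m_+^{-(M-N(p))}.$$

Fix $\eta$ small enough that, by (12), $\Psi$ is analytic with $|\Psi|\le e^{1+N(p)/k}$ on the polydisc $|\xi_I|\le2$. By Cauchy's estimates, its first four derivatives in any one variable are at most $Ce^{N(p)/k}$ on the support of $\xi$.

Now integrate by parts four times in $\xi_I$ and apply part 1) of Lemma 5. With $\delta_p=\min\{1,|\rho_p^--\rho_p^+|\}$, we obtain

$$|D_p(u)|\le C\,\delta_p^6\,\big(1+\ell_I^{-2/3}|Z_{p,I}|\big)^{-4}\qquad\text{for every }I\in\mathcal I_p. \tag{13}$$

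*Summation.* Thresholds with $\delta_p=0$ contribute nothing. Divide the others into classes according to the number $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta\le\delta_p<2\delta$, and the integer $\lfloor2\rho_p^+/\delta\rfloor$. For each $\delta$ there are at most $5/\delta$ classes.

Let $p<p'$ lie in the same class. Then $|\rho_{p'}^--\rho_p^+|\ge\delta/2$. The interval $(p,p']$ contains a dyadic interval $I$ with $|I|\ge(p'-p)/4$, and this $I$ belongs to both $\mathcal I_p$ and $\mathcal I_{p'}$. Since

$$Z_{p,I}-Z_{p',I}=\ell_I(\rho_{p'}^--\rho_p^+),$$

one of $|Z_{p,I}|$ and $|Z_{p',I}|$ is at least $\delta\ell_I/4$. By (13),

$$\min\{|D_p(u)|,|D_{p'}(u)|\}\le C\delta^2\,\big(M(p'-p)\big)^{-4/3}.$$

Order the class by decreasing $|D_p(u)|$. The first value is at most $C\delta^6$. For $r\ge2$, two of the first $r$ thresholds are at least $(r-1)/M$ apart, so the $r$th value is at most $C\delta^2(r-1)^{-4/3}$. Each class therefore contributes at most $C\delta^2$. The total is at most $C\sum_\delta\delta\le C$. ■

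*Theorem 2:* For all $1\le k<M$ and either choice of sign, the following hold.

1) There are $k$-wise independent, identically distributed, mean-zero errors in $[-\varepsilon,\varepsilon]$ with $\pm(\mathbb E\min_iY^i-\mathbb E\min_i\tilde Y^i)\ge c\varepsilon R$.
2) There are exchangeable, $k$-wise independent, uniform errors with $\pm\Delta\ge c\varepsilon\sqrt n\,R/M$. Their density relative to the independent law lies between $1/2$ and $3/2$.

*Proof:* First let $\min\{k,d\}\ge k_0$. Give $(U_1,\dots,U_M)$ the density

$$1\pm c_1\sum_{p\in\mathcal P}D_p(u).$$

By Lemma 6, it lies in $[1/2,3/2]$ for a small absolute constant $c_1$. By part 2) of Lemma 5, it is a probability density whose $k$-dimensional marginals are all uniform. By part 4), each threshold shifts $\mathbb E\min_iU_i$ by at least $cR/M$ in the chosen direction. Since $|\mathcal P|\ge\sqrt n$, this proves 2).

For 1), take $p=p_*$ and the density $1\pm c_1h_p(N(p))$, decreasing $c_1$ if necessary. By Lemma 5, the coordinates are $k$-wise independent and uniform, and $\Pr(N(p)=0)$ moves by at least $cR$ in the chosen direction. Set $Y^i=-\varepsilon$ if $U_i\le p$, and $Y^i=\lambda\varepsilon$ otherwise. These errors have mean zero, and

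$$\mathbb E\min_iY^i=-\varepsilon+(1+\lambda)\,\varepsilon\Pr(N(p)=0).$$

Next let $d\le2k_0$. Use $p=1/2$ and the density $1\pm\frac12(-1)^{N(1/2)}$, which is $(M-1)$-wise independent. It shifts $\Pr(N(1/2)=0)$ by $\pm2^{-M-1}$ and $\mathbb E\min_iU_i$ by $\pm2^{-M-1}/(M+1)$. Both claims follow, because $n\le2k_0$ and $R\le3^{2k_0}2^{-M}$.

In the remaining case, $k<k_0$ and $d>2k_0$. The laws constructed for $(M,k_0)$ are also $k$-wise independent. They suffice because $n<k_0$ and $R(M,k)\le1\le3^{k_0}R(M,k_0)$. ■

## V. Consequences and Analysis

### A. The Triplet Target

The target of [18] gives weight $\beta$ to the minimum of the critics and weight $1-\beta$ to a further critic. Let that critic's target have bias $b>0$, and let $\gamma$ be the discount factor. With $M$ critics in the minimum, the total bias is

$$(1-\beta)\,b-\beta\gamma\varepsilon\,\frac{M-1}{M+1}+\beta\gamma\Delta.$$

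The weight calibrated by (1) cancels the first two terms. For $4\le k<M$, Theorems 1 and 2 show that the worst remaining bias has order $\beta\gamma\varepsilon\sqrt n\,R/M$. Both signs occur, so no fixed offset reduces this order.

### B. The Maxmin Target

*Corollary 1:* Consider $m$ actions with estimates $Q_i(a)=Q(a)+Y_a^i$, where $|Y_a^i|\le\varepsilon$. Suppose that the $M$ errors of each action are $k$-wise independent, and that any $k$ or fewer of the $m$ error vectors are independent. Then $\mathbb E[\max_a\min_iQ_i(a)]$ is within

$$12\varepsilon\,\big(mR+\varphi^{-k}\big)$$

of its value for mutually independent errors with the same marginals.

*Proof:* Fix $y$ and let $r_a=\Pr(\min_iQ_i(a)>y)$. Lemma 3, applied across actions, shows that $\Pr(\max_a\min_iQ_i(a)\le y)$ is within $6\varphi^{-k}$ of $\prod_a(1-r_a)$. The two are equal if $m\le k$. Applied across critics, Lemma 3 shows that each $r_a$ is within $6R$ of its independent value, so the product is within $6mR$ of its own. It remains to integrate over the interval of length $2\varepsilon$ centered at $\max_aQ(a)$. ■

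In particular, the bias formula of Lan *et al.* [11] holds to within $\delta\gamma\varepsilon$ once $k\ge\log_\varphi(12(m+1)/\delta)$, however large the ensemble is.

## VI. Conclusion

We replaced mutual independence in the underestimation theorem of Wu *et al.* by $k$-wise independence, and determined the resulting worst-case error up to absolute constants for all $4\le k<M$. For large ensembles it has order $\varepsilon\sqrt k\,\varphi^{-k}/M$. For arbitrary bounded marginals the exact order is $\varepsilon R(M,k)$, for all $1\le k<M$. Like (1), these results describe the error of a single target, and they do not assert that trained critics are $k$-wise independent. The optimal absolute constants remain open.
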